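# The price of a single contrast in blind extraction of piecewise stationary sources

Claude

*Autonomous unpublished manuscript*

**Abstract.** One-unit FastICA methods for piecewise stationary signals extract a source through a single contrast function, whose nonlinearity and weight may change from block to block. When the variances of the interfering sources change, each of them calls for a different contrast. We determine the cost of using one contrast against all of them. The setting is a real, noiseless, square mixture of $d\ge3$ independent sources with $M$ long blocks, under moment and Fisher information conditions. The *price* is the best asymptotic interference-to-signal ratio of a stationary point of such a contrast, divided by the Cramér–Rao bound for Gaussian interferers, which is assumed finite. If the variance of each interferer changes by a factor of at most $\Gamma>1$, the supremum of the price over all distributions and all $M$ is exactly $1+(d-2)\Gamma$. If instead the extracted source has normalized Fisher information at least $\kappa>1$ in every block, the supremum is exactly $\kappa/(\kappa-1)$. If only $d$ and $M\ge4$ are given, it is of order $dM$. The first result rests on a sharp extension of the recently proved strong polarization inequality to functionals measured in different Hilbert norms.

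*Keywords:* Blind source extraction; FastICA algorithm; Piecewise stationary model; Cramér–Rao lower bound; Strong polarization inequality

## 1. Introduction

Suppose that $d\ge3$ sensors record $N$ samples of an instantaneous mixture

$$\mathbf X=\mathbf{AS} \tag{1}$$

of $d$ independent real signals, where $\mathbf A$ is an unknown invertible matrix. Blind extraction asks for one row of $\mathbf S$, the *target*. The other $n=d-1$ rows are the *interferers*.

The best known extraction method is one-unit FastICA [1]. It seeks a stationary point of a contrast function that depends on the sphered data only through the extracted signal. For stationary sources, its best nonlinearity is the score function of the target. With this choice it attains the Cramér–Rao lower bound (CRLB) that holds for Gaussian interferers [2,3].

Changing variances carry further information [4]. To use it together with non-Gaussianity, Koldovský, Málek, Tichavský, Deville and Hosseini [5] introduced block one-unit FastICA, which has a separate nonlinearity and weight in each block of data. Their Proposition 2 gives weights that are optimal against all interferers at once, provided that the variances are constant. For changing variances, they support their method by simulations. Later work added bounds and algorithms for time-varying mixtures [3,6,7]. In [7], the block covariances of the interference enter the likelihood, but they are replaced by their average when the algorithms are derived. For a single static mixture, this leads back to an estimating equation of the block one-unit type.

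This suggests a question that, to our knowledge, has not been studied. *When the variances change, how much accuracy must be lost because one contrast has to serve against all interferers?* We measure the loss by the *price*: the best asymptotic interference-to-signal ratio (ISR) over all block contrasts, divided by the CRLB for Gaussian interferers. Under the assumptions of Section 2, and when that bound is finite, we prove the following.

1. If the variance of each interferer changes by a factor of at most $\Gamma>1$, the price is at most $1+(d-2)\Gamma$. With the number of blocks unrestricted, this is sharp for every $d$ and $\Gamma$.
2. If the normalized Fisher information of the target is at least $\kappa>1$ in every block, the price is below $\kappa/(\kappa-1)$. With the variances and the number of blocks unrestricted, this is sharp for every $d$ and $\kappa$.
3. With $M\ge4$ blocks and unrestricted variances, the supremum of the price lies between $(d-1)M/18$ and $8(d-1)M$.

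The first result is connected with a problem in geometry. Ball and Frenkel conjectured that, for any unit vectors $u_1,\dots,u_n$ in a real Hilbert space, some unit vector $x$ satisfies

$$\sum_{\ell=1}^n (u_\ell,x)^{-2}\le n^2. \tag{2}$$

This *strong polarization inequality* was proved in 2026 by Martínez and Ortega-Moreno [8]. Weighted versions and finer averaging identities followed [9–11]. These results use one norm, whereas here each interferer brings its own. We prove a sharp inequality for several norms, with an averaging identity from that literature as the starting point.

Section 2 sets up the model and the estimators. Section 3 treats one interferer and defines the price. The geometric inequality is stated in Section 4, and the three bounds in Section 5. Section 6 contains the extremal examples, and the remaining proofs are in the appendices.

## 2. Piecewise stationary model and one-unit contrasts

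The record consists of $M$ blocks of length $N/M$, where $M$ is fixed and $N\to\infty$. The samples are independent, and identically distributed within each block. The superscript $(m)$ refers to the $m$-th block and is omitted when possible. We write $\langle\cdot\rangle$ for the expectation within a block followed by the average over the blocks, and $\hat{\mathrm E}$ for the average over all $N$ samples.

The target is $s$ and the interferers are $s_1,\dots,s_n$. In each block they are independent and have zero means, finite moments of all orders, and positive variances $\sigma_0^2,\sigma_1^2,\dots,\sigma_n^2$. The scales are fixed by $\langle\sigma_\ell^2\rangle=1$ for $\ell=0,\dots,n$. The *dynamic range* of a positive block-dependent quantity is the ratio of its largest value to its smallest.

In each block, the target has an absolutely continuous density $f$ with score function $\psi=-f'/f$ and finite normalized Fisher information

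$$\kappa^{(m)}=\sigma_0^{2(m)}\,\mathrm E[\psi^{(m)}(s)^2]\ge1 .$$

A nonlinearity $g=(g^{(1)},\dots,g^{(M)})$ is *admissible* if every $g^{(m)}$ has a continuous, polynomially bounded derivative. The block weights of [5] are absorbed into $g$.

Let $\mathbf z$ be the data sphered by their second sample moments over the whole record, and let $y=\mathbf w^T\mathbf z$ with $\|\mathbf w\|=1$. The block contrast is $\hat{\mathrm E}[G(y)]$, where $G'=g$ in each block. Its stationary points are the solutions of

$$\hat{\mathrm E}\big[(g(y)-\hat\mu y)\,\mathbf z\big]=\mathbf 0,\qquad \hat\mu=\hat{\mathrm E}[y\,g(y)]. \tag{3}$$

Every fixed point of block one-unit FastICA satisfies (3).

Near the true solution, $y$ is a positive multiple of $s+\sum_\ell e_\ell s_\ell$, and the ISR is $\sum_\ell e_\ell^2$. The errors $e_\ell$ are governed by the function

$$h(s)=g(s)-\langle s\,g(s)\rangle\,s,\qquad\text{which satisfies}\quad\langle hs\rangle=0 . \tag{4}$$

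Integration by parts gives $\mathrm E[h']=\mathrm E[h\psi]$ in each block, since $hf$ and $(hf)'$ are integrable. In the same way, $\mathrm E[s\psi]=1$. Put

$$\tau_\ell(h)=\langle\sigma_\ell^2h\psi\rangle,\qquad V_\ell(h)=\frac{\langle\sigma_\ell^2h^2\rangle}{\tau_\ell(h)^2}, \tag{5}$$

with $V_\ell=\infty$ when $\tau_\ell=0$.

**Proposition 1.** *Let $g$ be admissible, with $\langle h^2\rangle>0$.*

*(i) If no $\tau_\ell$ vanishes, then with probability tending to one, (3) has exactly one solution in a fixed neighborhood of $\mathbf e=\mathbf 0$. For this solution, $N^{1/2}\mathbf e$ converges in distribution to $\mathcal N(\mathbf 0,\operatorname{diag}[V_1,\dots,V_n])$.*

*(ii) If some $\tau_\ell$ vanishes, no sequence of solutions has $\mathbf e=O_p(N^{-1/2})$.*

*Proof.* Given in Appendix A.

We therefore call $\sum_\ell V_\ell(h)$ the asymptotic ISR, omitting the factor $1/N$. Appendix A also covers nonlinearities that depend smoothly on finitely many $N^{1/2}$-consistently estimated parameters. Tuning of this kind cannot escape the lower bounds proved below.

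Proposition 1 of [5] concerns a different object, namely one iteration started at the true solution. The two variance formulas agree when the source variances are constant, but not in general.

## 3. Cramér–Rao bound and the price of a single contrast

The functions (4) are dense in the space $\mathcal H$ of all square integrable, block-dependent functions $h(s)$ with $\langle hs\rangle=0$. Each $V_\ell$ is continuous wherever it is finite. Infima over admissible nonlinearities may thus be computed in $\mathcal H$. Define

$$A_\ell=\Big\langle\kappa^{(m)}\frac{\sigma_\ell^2}{\sigma_0^2}\Big\rangle,\qquad B_\ell=\Big\langle\frac{\sigma_0^2}{\sigma_\ell^2}\Big\rangle .$$

From now on we assume that $A_\ell B_\ell>1$ for all $\ell$.

**Proposition 2.** *The minimum of $V_\ell$ over $\mathcal H$ is*

$$V_\ell^*=\frac{1}{A_\ell-1/B_\ell},\qquad\text{attained at}\quad h_\ell=\psi-\frac{s}{B_\ell\,\sigma_\ell^2}. \tag{6}$$

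*Proof.* We have $\langle h_\ell s\rangle=0$ and $\langle\sigma_\ell^2h_\ell^2\rangle=A_\ell-1/B_\ell$. For $h\in\mathcal H$, we also have $\tau_\ell(h)=\langle\sigma_\ell^2hh_\ell\rangle$. The Cauchy–Schwarz inequality gives the claim. ∎

The value $V_\ell^*/N$ is the bound $\mathrm{CRLB}_3$ of [5, Eq. (8)] for a Gaussian interferer with the given variances. Hence a block contrast can reach this bound against any one interferer. The Gaussian case is the appropriate benchmark, because (5) depends on the interferers only through their variances.

The optimal function $h_\ell$ depends on $\ell$, and the customary choice $g=\psi$ may fail altogether. It gives $\tau_\ell=A_\ell-1$. Take two blocks with $\sigma_0^2=(1.5,\,0.5)$, $\sigma_\ell^2=(1.8,\,0.2)$ and $\kappa^{(m)}=5/4$. Then $V_\ell^*=5/2$, but $A_\ell=1$, so the true score yields no $N^{1/2}$-consistent solution. Here and below, any value $\kappa^{(m)}\ge1$ can be realized by a symmetric mixture of two Gaussian densities, whose score is admissible.

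Let $\mathcal G$ be a linear space of admissible nonlinearities. Examples are all weightings of fixed block nonlinearities, as in Proposition 2 of [5], and all blockwise combinations of given basis functions. When the denominator is finite, the *price* in $\mathcal G$ is

$$\Pi(\mathcal G)=\frac{\inf_{g\in\mathcal G}\sum_\ell V_\ell}{\sum_\ell\inf_{g\in\mathcal G}V_\ell}. \tag{7}$$

We write $\Pi$ when $\mathcal G$ contains all admissible nonlinearities. The denominator is then the Cramér–Rao value $\sum_\ell V_\ell^*$.

If all interferers have the same variance profile, the functions $V_\ell$ coincide and the price is one. This includes the constant-variance case solved in [5].

## 4. A polarization inequality for several norms

Each $V_\ell$ is a quadratic form divided by the square of a linear functional. We study such ratios in a real Hilbert space $H$ with inner product $(\cdot,\cdot)$.

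**Lemma 1.** *Let $u_1,\dots,u_n\in H$ be unit vectors, and let $p_1,\dots,p_n>0$ have sum one. There is a random unit vector $x$ in their span such that, for every $\ell$, $(u_\ell,x)\ne0$ almost surely and*

$$\mathrm E\,\frac{x}{(u_\ell,x)}=u_\ell,\qquad \mathrm E\,\frac1{(u_\ell,x)^2}\le\frac1{p_\ell}. \tag{8}$$

We do not claim this lemma as new. The distribution of $x$ is the one used in [8,9], and (8) is a form of the isotropic decomposition of Ambrus [10]; see also [11]. A proof is included in Appendix B.

The first identity in (8) says that one random direction, suitably rescaled, is unbiased for all the $u_\ell$ simultaneously. This is what allows the norms to differ without loss of sharpness.

**Proposition 3.** *Let $f_1,\dots,f_n$ be nonzero continuous linear functionals on $H$. Let $Q_1,\dots,Q_n$ be quadratic forms with*

$$\|x\|^2/\Gamma_\ell\le Q_\ell(x)\le\|x\|^2 ,$$

*and put*

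$$L_\ell(x)=\frac{Q_\ell(x)/f_\ell(x)^2}{\inf_{x'}Q_\ell(x')/f_\ell(x')^2}.$$

*For any $p_1,\dots,p_n\in(0,\tfrac12]$ with sum one, there is a random vector $x$ such that*

$$\mathrm E\,L_\ell(x)\le1+\Gamma_\ell\Big(\frac1{p_\ell}-1\Big),\qquad\ell=1,\dots,n. \tag{9}$$

*In particular, if $n\ge2$ and all $\Gamma_\ell=\Gamma$, some $x$ satisfies $\sum_\ell L_\ell(x)\le n+n(n-1)\Gamma$.*

*Proof.* Given in Appendix B.

For $\Gamma=1$, the last statement is (2). Combining (2) with the equivalence of the norms would give only $n^2\Gamma$.

No right-hand side of (9) can be lowered without raising another. To see this, take $H=\mathbb R^n$, $f_\ell(x)=x_\ell$ and $Q_\ell(x)=\|x\|^2-(1-1/\Gamma_\ell)x_\ell^2$. For unit vectors, $L_\ell(x)=1+\Gamma_\ell(x_\ell^{-2}-1)$. Jensen's inequality then reverses (9) with $p_\ell=\mathrm E\,x_\ell^2$, and these numbers have sum one.

## 5. Performance analysis

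### 5.1. Bounded dynamic range

The following is the main result.

**Proposition 4.** *Suppose that, for some positive block-dependent $\rho$, each ratio $\sigma_\ell^2/\rho$, $\ell=1,\dots,n$, has dynamic range at most $\Gamma$. Then, for every linear class $\mathcal G$ for which (7) is defined,*

$$\Pi(\mathcal G)\le1+(d-2)\,\Gamma. \tag{10}$$

*For every $d\ge3$ and $\Gamma>1$, the right-hand side is the supremum of $\Pi$ over all such models with any number of blocks. The supremum is unchanged if the sources are required to be Gaussian and $\rho\equiv1$.*

*Proof.* The upper bound is proved in Appendix C, and its sharpness in Section 6.1.

The bound involves neither the distribution of the target, nor its variance profile, nor the number of blocks. The factor $\rho$ shows that a modulation shared by all interferers does not count toward $\Gamma$.

The worst-case price is discontinuous at $\Gamma=1$. It equals one there, but tends to $d-1$ as $\Gamma\downarrow1$. The simultaneous optimality found in [5] is therefore not uniformly stable under small changes of variance.

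In the full class, the function constructed in the proof has the form $\lambda^{(m)}\psi^{(m)}(s)+\alpha^{(m)}s$. The score and the identity function, which [5] offers as an optional basis element, thus suffice for (10).

### 5.2. Non-Gaussian target

Non-Gaussianity of the target gives a bound that does not grow with $d$. Let

$$\varphi=\psi-s/\sigma_0^2 \tag{11}$$

be the score with its linear part removed in each block. This function does not depend on the interferers.

**Proposition 5.** *Suppose that $\kappa^{(m)}\ge\kappa>1$ for all $m$, and that each ratio $\sigma_\ell^2/\sigma_0^2$ has dynamic range at most $\Gamma$. Then*

$$\Pi\le\max_\ell\frac{V_\ell(\varphi)}{V_\ell^*}\le1+\frac1{\kappa-1}\Big(\frac{\Gamma-1}{\Gamma+1}\Big)^2<\frac{\kappa}{\kappa-1}. \tag{12}$$

*For fixed $\kappa$ and $\Gamma$, the third expression is the supremum of $\Pi$ over these models, with $d$ and $M$ unrestricted. For fixed $\kappa$ and $d\ge3$, the last expression is the supremum, with $\Gamma$ and $M$ unrestricted.*

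*Proof.* The upper bound is proved in Appendix C, and its sharpness in Sections 6.1 and 6.2.

A Laplacian target has $\kappa=2$, so its price is below two (about 3 dB), whatever the number and the variances of the interferers.

### 5.3. Fixed number of blocks

The price stays bounded when neither the dynamic range nor the distribution of the target is restricted, as long as $d$ and $M$ are fixed.

**Proposition 6.** *Every model satisfies $\Pi\le8(d-1)M$. For $d\ge3$ and $M\ge4$, the supremum of $\Pi$ over Gaussian models is at least $(d-1)M/18$.*

*Proof.* The upper bound is proved in Appendix C, and the lower bound in Section 6.3.

## 6. Extremal examples

In all three examples, the target is stationary, with unit variance and Fisher information $\kappa\ge1$. The interferers are Gaussian, so the benchmark is the actual CRLB. We take an arbitrary $h\in\mathcal H$, scaled so that $\langle h^2\rangle=1$. Since $\varphi=\psi-s$,

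$$\langle h\psi\rangle=\langle h\varphi\rangle,\qquad \mathrm E[\varphi^2]=\kappa-1. \tag{13}$$

### 6.1. Each interferer pauses once

Let $M\ge n$. Interferer $\ell$ has variance $1/\Gamma$ in block $\ell$ and variance one elsewhere. We omit the normalization of these variances, since it multiplies all $V_\ell$ and $V_\ell^*$ by the same constant.

Put $\delta=1-1/\Gamma$ and $q_\ell=\mathrm E[h^{(\ell)}(s)^2]/M$, so that $q=\sum_{\ell=1}^nq_\ell\le1$. From (5), (6) and (13),

$$\langle\sigma_\ell^2h^2\rangle=1-\delta q_\ell,\qquad |\tau_\ell-\langle h\varphi\rangle|\le\delta\sqrt{\frac{\kappa q_\ell}{M}},\qquad \frac1{V_\ell^*}=\kappa\Big(1-\frac\delta M\Big)-\frac{M}{M+\Gamma-1}. \tag{14}$$

*Gaussian target.* Here $\kappa=1$ and $\varphi=0$. Since $\sum_\ell1/q_\ell\ge n^2$, (14) gives

$$\sum_\ell V_\ell\ge\frac M{\delta^2}\sum_\ell\Big(\frac1{q_\ell}-\delta\Big)\ge\frac M{\delta^2}\,n(n-\delta),\qquad V_\ell^*=\frac M{\delta^2}\,\frac{M-1+\Gamma}{\Gamma(M-1)} .$$

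Therefore

$$\Pi\ge\big[1+(d-2)\Gamma\big]\,\frac{M-1}{M-1+\Gamma}. \tag{15}$$

Letting $M\to\infty$ proves the sharpness in Proposition 4.

For instance, take ten sources, one hundred blocks and pauses that are 10 dB deep. Every contrast then misses the CRLB by more than 18.6 dB, while (10) limits the price to 19.1 dB.

*Non-Gaussian target.* Apply the Cauchy–Schwarz inequality to $\langle h\varphi\rangle$ separately on the first $n$ blocks and on the others. Together with (14), this gives

$$|\tau_\ell|\le\sqrt{(\kappa-1)(1-q)}+\epsilon_M,\qquad\epsilon_M=2\sqrt{\kappa n/M}.$$

The numerators of the $V_\ell$ have sum at least $n-q$. This number is at least $n(1-q)$ and, since $n\ge2$, at least $n/2$. Hence

$$\sum_\ell V_\ell\ge\frac{n}{\big(\sqrt{\kappa-1}+\sqrt2\,\epsilon_M\big)^2}.$$

Take $\Gamma=M^2$ and let $M\to\infty$. Then $V_\ell^*\to1/\kappa$, so $\liminf\Pi\ge\kappa/(\kappa-1)$. This proves the last assertion of Proposition 5.

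### 6.2. Two-level variance profiles

Let $M\ge2$ be a power of two and $j=M-1$. Let $b_1,\dots,b_j$ be the nonconstant Walsh sequences on the blocks; they take the values $\pm1$, have zero average and are orthogonal. Take $n=2j$ interferers with variances $1\pm\epsilon b_i$, where $\epsilon=(\Gamma-1)/(\Gamma+1)$. Each has dynamic range $\Gamma$, and $V_\ell^*=1/(\kappa-1+\epsilon^2)$.

Put $c_i=\langle b_ih\psi\rangle$. Bessel's inequality gives $\sum_ic_i^2\le\kappa$. For the $i$-th pair of interferers, the two numerators in (5) have sum two. By (13), both values of $|\tau_\ell|$ are at most $\sqrt{\kappa-1}+\epsilon|c_i|$. Summing over the pairs and using convexity, we obtain

$$\Pi\ge\frac{\kappa-1+\epsilon^2}{\big(\sqrt{\kappa-1}+\epsilon\sqrt{\kappa/j}\big)^2}. \tag{16}$$

For $\kappa>1$, letting $j\to\infty$ proves the remaining assertion of Proposition 5.

For $\kappa=1$ and any $\Gamma>1$, (16) gives $\Pi\ge(d-1)/2$. A loss proportional to $d$ thus needs neither deep nor rare pauses.

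### 6.3. Many interferers in few blocks

Let the target be Gaussian, $M\ge4$ and $j=\lfloor n/2\rfloor$. For $i=1,\dots,j$, put $\theta_i=\pi i/j$ and

$$b_i=\frac{(\cos\theta_i,\,-\cos\theta_i,\,\sin\theta_i,\,-\sin\theta_i,\,0,\dots,0)}{\max(|\cos\theta_i|,|\sin\theta_i|)} .$$

Take interferers with variances $1\pm\epsilon b_i$, where $0<\epsilon<1$, and repeat one profile if $n$ is odd. Every interferer has variance $1-\epsilon$ in some block, so $V_\ell^*\to1$ as $\epsilon\uparrow1$.

The functions $(1,-1,0,0,\dots,0)\,s$ and $(0,0,1,-1,0,\dots,0)\,s$ are orthogonal and have squared norm $2/M$. Their inner products with $h$ can therefore be written as $c\cos\theta$ and $c\sin\theta$, with $c^2\le2/M$. Both members of the $i$-th pair then satisfy

$$\tau_\ell^2\le\frac4M\cos^2(\theta_i-\theta),$$

and their numerators again have sum two. The classical identity $\sum_{i=1}^j\csc^2(t+\pi i/j)=j^2\csc^2(jt)$ yields

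$$\sum_\ell V_\ell\ge\frac M2\sum_{i=1}^j\sec^2(\theta_i-\theta)\ge\frac{Mj^2}2 .$$

Since $j\ge n/3$, the supremum of $\Pi$ is at least $nM/18$, as claimed in Proposition 6.

## 7. Conclusions

A block one-unit contrast can reach the CRLB for any one Gaussian interferer, but in general not for all of them together. The worst-case loss is exactly $1+(d-2)\Gamma$ for dynamic range $\Gamma>1$, and exactly $\kappa/(\kappa-1)$ for a target with Fisher information at least $\kappa>1$. For a given number $M\ge4$ of blocks, it is of order $dM$. A large loss requires a target that is close to Gaussian in some block. In the examples where it occurs, no choice of scores or weights removes it.

These results concern the accuracy of stationary points. The contrasts behind the upper bounds depend on the source statistics, and we give no fast algorithm for finding those of Propositions 4 and 6. The stationary point may also be a saddle, so convergence of the plain FastICA iteration is not claimed. The lower bounds do not apply to methods that treat the interferers separately, such as joint maximum likelihood or the refinement step of Block EFICA [5]. They show how much such methods can gain over any single contrast.

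## Appendix A. Proof of Proposition 1

For a free parameter $\vartheta=(\varsigma,\mu)$, put

$$y=\frac{s+\sum_je_js_j}{\varsigma},\qquad F_\ell(\mathbf e,\vartheta)=\hat{\mathrm E}\big[(g(y)-\mu y)s_\ell\big].$$

Define $\hat\vartheta(\mathbf e)$ by $\varsigma>0$, $\hat{\mathrm E}[y^2]=1$ and $\mu=\hat{\mathrm E}[yg(y)]$. With this choice, $\hat{\mathrm E}[(g(y)-\mu y)y]=0$ holds automatically. Hence (3) is equivalent to

$$\Phi(\mathbf e):=F(\mathbf e,\hat\vartheta(\mathbf e))=\mathbf 0 .$$

Let $\vartheta_0=(1,\langle sg\rangle)$. The moment and growth assumptions allow the uniform law of large numbers to be applied in each block. Thus $F$, $\hat\vartheta$ and their first derivatives converge to their continuous population versions, uniformly near $(\mathbf 0,\vartheta_0)$.

In each block, $s_\ell$ is centered and independent of the other sources. The population version of $F(\mathbf 0,\vartheta)$ therefore vanishes for all $\vartheta$. At $(\mathbf 0,\vartheta_0)$, its derivative in $\vartheta$ is zero and its derivative in $\mathbf e$ is $\mathbf D=\operatorname{diag}[\tau_1,\dots,\tau_n]$.

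The central limit theorem gives $\hat\vartheta(\mathbf 0)-\vartheta_0=O_p(N^{-1/2})$ and

$$N^{1/2}F(\mathbf 0,\vartheta_0)\ \to\ \mathcal N\big(\mathbf 0,\operatorname{diag}[\langle\sigma_\ell^2h^2\rangle]\big) \tag{17}$$

in distribution. By the mean value theorem, every sequence $\mathbf e=O_p(N^{-1/2})$ satisfies

$$\Phi(\mathbf e)=F(\mathbf 0,\vartheta_0)+\mathbf D\mathbf e+o_p(N^{-1/2}). \tag{18}$$

Suppose that $\mathbf D$ is invertible. With probability tending to one, the map $\mathbf e\mapsto\mathbf e-\mathbf D^{-1}\Phi(\mathbf e)$ has Lipschitz constant at most $1/2$ on a small fixed ball about the origin. Since $\Phi(\mathbf 0)=O_p(N^{-1/2})$, it maps this ball into itself, and its unique fixed point is $O_p(N^{-1/2})$. Now (17) and (18) give (i).

If $\tau_\ell=0$, a solution of order $O_p(N^{-1/2})$ would force $N^{1/2}F_\ell(\mathbf 0,\vartheta_0)\to0$ in probability. This contradicts (17) and proves (ii). ∎

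Finally, let $g$ depend on a finite-dimensional parameter. Assume that it is continuously differentiable in the argument and the parameter, with derivatives that are polynomially bounded in the argument, locally uniformly in the parameter. Append the parameter to $\vartheta$. If it is estimated with error $O_p(N^{-1/2})$, then (18) is unchanged. Statement (ii) therefore persists, and every solution of order $O_p(N^{-1/2})$ has the limit law in (i).

## Appendix B. Proofs of Lemma 1 and Proposition 3

We use the Euler–Jacobi theorem [12, p. 671] in the following form. Suppose that $n$ quadratic polynomials on $\mathbb C^n$ have exactly $2^n$ common zeros, all simple, and let $J$ be their Jacobian determinant. Then the sum of $P/J$ over these zeros vanishes for every polynomial $P$ of degree at most $n-1$. Its use in this context is due to [8].

*Proof of Lemma 1.* Let $\mathbf C$ be the Gram matrix of the $u_\ell$, and first assume that it is positive definite. Consider the system

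$$a_\ell t_\ell=p_\ell,\qquad \mathbf t=\mathbf{Ca},\qquad\ell=1,\dots,n. \tag{19}$$

Its real solutions are the critical points of $\frac12\mathbf a^T\mathbf{Ca}-\sum_\ell p_\ell\log|a_\ell|$. On each open orthant, this function is strictly convex and tends to $+\infty$ at the boundary and at infinity. So there are $2^n$ real solutions.

There are no solutions at infinity. Indeed, if a complex vector $\mathbf a$ has $a_\ell t_\ell=0$ for all $\ell$, then $\mathbf a^*\mathbf{Ca}=0$, and so $\mathbf a=\mathbf 0$. By Bézout's theorem, the real solutions are all the complex solutions.

At a solution, the Jacobian determinant is

$$J=t_1\cdots t_n\,\Delta(\mathbf a),\qquad\Delta(\mathbf a)=\det\big(\mathbf I+\operatorname{diag}[a_\ell^2/p_\ell]\,\mathbf C\big)>0 .$$

Choose a solution at random, with probability proportional to $1/\Delta(\mathbf a)$. For $i\ne j$, the Euler–Jacobi theorem with $P=\prod_{\ell\ne i,j}t_\ell$ gives $\mathrm E[1/(t_it_j)]=0$, that is, $\mathrm E[a_ia_j]=0$. Taking expectations in (19) then gives $\mathrm E[a_\ell^2]=p_\ell$.

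Put $x=\sum_ja_ju_j$. Then $(u_\ell,x)=t_\ell=p_\ell/a_\ell$ and $\|x\|^2=\sum_\ell a_\ell t_\ell=1$. Moreover, $\mathrm E[a_\ell x]=p_\ell u_\ell$. This proves (8).

If $\mathbf C$ is singular, apply the construction to $(1-\epsilon)\mathbf C+\epsilon\mathbf I$. This gives random vectors $\mathbf a^\epsilon$ with second-moment matrix $\operatorname{diag}[p_\ell]$. The vectors $x^\epsilon=\sum_ja_j^\epsilon u_j$ satisfy $\|x^\epsilon\|^2\le1/(1-\epsilon)$ and $\mathrm E[a_\ell^\epsilon x^\epsilon]=p_\ell u_\ell$.

By tightness, $\mathbf a^\epsilon$ converges in distribution along a sequence $\epsilon\downarrow0$. The limit $\mathbf a$ satisfies (19) almost surely, and Fatou's lemma gives $\mathrm E[a_\ell^2]\le p_\ell$. The vectors $a_\ell^\epsilon x^\epsilon$ have bounded second moments, so their means converge. Hence (8) holds for $x=\sum_ja_ju_j$. ∎

*Proof of Proposition 3.* Rescaling $f_\ell$ does not change $L_\ell$. We may thus write $f_\ell=(u_\ell,\cdot)$ with $\|u_\ell\|=1$. Take $x$ from Lemma 1, fix $\ell$, and drop this index.

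Write $Q(x)=(x,Tx)$, where $T$ is self-adjoint with spectrum in $[1/\Gamma,1]$. By the Cauchy–Schwarz inequality,

$$\inf_{x'}\frac{Q(x')}{f(x')^2}=\frac1v,\qquad v=(u,T^{-1}u)\in[1,\Gamma].$$

Put $\xi=x/(u,x)$, so that $L(x)=vQ(\xi)$. By (8), $\mathrm E\,\xi=u$ and $\mathrm E\|\xi-u\|^2\le1/p-1$. Therefore

$$\mathrm E\,Q(\xi)=Q(u)+\mathrm E\,Q(\xi-u)\le Q(u)+\frac1p-1 .$$

On $[1/\Gamma,1]$ we have $t+1/(\Gamma t)\le1+1/\Gamma$, as in the usual proof of the Kantorovich inequality [13]. Applied to $T$, this gives $Q(u)\le1+1/\Gamma-v/\Gamma$. Hence

$$\mathrm E\,L(x)\le v\Big(\frac1p+\frac1\Gamma-\frac v\Gamma\Big).$$

For $v\le\Gamma$, the derivative of the right-hand side in $v$ is at least $1/p+1/\Gamma-2$. This is positive because $p\le1/2$. The value at $v=\Gamma$ is $1+\Gamma(1/p-1)$, which proves (9).

The last statement follows by taking $p_\ell=1/n$ and summing over $\ell$. ∎

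## Appendix C. Upper bounds in Propositions 4–6

*Proposition 4.* Let $H$ be the closure of the functions (4) with $g\in\mathcal G$, under the norm $\|h\|^2=\langle\rho h^2\rangle$. Put

$$f_\ell=\tau_\ell,\qquad Q_\ell(h)=\frac{\langle\sigma_\ell^2h^2\rangle}{\max_m(\sigma_\ell^2/\rho)} .$$

The hypotheses of Proposition 3 hold with $\Gamma_\ell=\Gamma$, and $L_\ell=V_\ell/\inf_{\mathcal G}V_\ell$. With $p_\ell=1/n$, we obtain a random $h\in H$ such that

$$\mathrm E\sum_\ell V_\ell(h)\le\big[1+(n-1)\Gamma\big]\sum_\ell\inf_{\mathcal G}V_\ell .$$

Some realization satisfies the same bound. Approximating it from $\mathcal G$ proves (10).

In the full class, $f_\ell$ is represented by $(\sigma_\ell^2\psi-c_\ell s)/\rho$ for a constant $c_\ell$. The random $h$ lies in the span of these functions, which gives the form stated in Section 5.1. ∎

For the other two bounds, fix $\ell$. Multiplying $\sigma_\ell^2$ by a constant does not change $V_\ell/V_\ell^*$, so we may assume that $r=\sigma_\ell^2/\sigma_0^2$ has $\langle r\rangle=1$. Put

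$$k=\kappa^{(m)}-1,\qquad\eta=\langle rk\rangle,\qquad\chi=1-\frac1{\langle1/r\rangle}\in[0,1).$$

Then $1/V_\ell^*=\eta+\chi$ by (6). In each block, $\mathrm E[\varphi s]=0$ and $\mathrm E[\varphi^2]=\mathrm E[\varphi\psi]=k/\sigma_0^2$.

Consider the functions $h=as/\sigma_0^2+\beta\varphi$, where $a$ depends on the block, $\langle a\rangle=0$, and $\beta$ is a constant. They belong to $\mathcal H$, and

$$V_\ell(h)=\frac{\langle ra^2\rangle+\eta\beta^2}{\big(\langle(r-1)a\rangle+\eta\beta\big)^2}. \tag{20}$$

*Proposition 5.* Taking $a=0$ in (20) gives $V_\ell(\varphi)/V_\ell^*=1+\chi/\eta$, where $\eta\ge\kappa-1$. The Kantorovich inequality [13] states that $\langle r\rangle\langle1/r\rangle\le(\Gamma+1)^2/(4\Gamma)$. Hence $\chi\le(\Gamma-1)^2/(\Gamma+1)^2$, and (12) follows. ∎

*Proposition 6.* Let $\gamma=\min(\langle k\rangle,1)$, and give the pairs $(a,\beta)$ the squared norm $\langle a^2\rangle+\gamma\beta^2$. This norm does not depend on $\ell$. If $\gamma=0$, omit $\beta$ and all terms containing $\eta$.

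Put $R=\max_m r$ and $D=\langle(r-1)^2\rangle$. On unit vectors, the numerator of (20) is at most $\max(R,\eta/\gamma)$. The functional in the denominator has squared norm $D+\eta^2/\gamma$, which is positive because $V_\ell^*$ is finite. Lemma 1 with $p_\ell=1/n$ therefore gives one random $h$ such that, for every $\ell$,

$$\frac{\mathrm E\,V_\ell(h)}{V_\ell^*}\le nK,\qquad K=\frac{\max(R,\eta/\gamma)\,(\eta+\chi)}{D+\eta^2/\gamma}.$$

It suffices to show that $K\le8M$. Put $\omega=\sqrt{MD}$, so that $|r-1|\le\omega$ in every block. There are three cases.

1. Let $\eta/\gamma>R$. Since $\eta\le R\langle k\rangle$, we must have $\gamma=1$. Then $\eta>R\ge1$ and $K\le(\eta+1)/\eta\le2$.

2. Let $\eta/\gamma\le R$ and $\omega\le1/2$. Then $R\le3/2$ and $\chi\le\langle1/r\rangle-1=\langle(r-1)^2/r\rangle\le2D$. Also $\eta\ge\gamma/2$, so $\eta\le2\eta^2/\gamma$. Hence $K\le3$.

3. Let $\eta/\gamma\le R$ and $\omega>1/2$. Then $R\le3\omega$. Using $\chi\le1$ and $D+\eta^2/\gamma\ge2\eta\sqrt D$, we get

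$$K\le\frac{3\omega}{D}+\frac{3\omega}{2\sqrt D}=\frac{3M}{\omega}+\frac32\sqrt M\le8M .$$

Thus some realization of $h$ has $\sum_\ell V_\ell(h)\le8nM\sum_\ell V_\ell^*$. ∎

## References

[1] A. Hyvärinen, Fast and robust fixed-point algorithms for independent component analysis, IEEE Transactions on Neural Networks 10 (3) (1999) 626–634.

[2] P. Tichavský, Z. Koldovský, E. Oja, Performance analysis of the FastICA algorithm and Cramér–Rao bounds for linear independent component analysis, IEEE Transactions on Signal Processing 54 (4) (2006); corrections, ibid. 56 (4) (2008) 1715–1716.

[3] V. Kautský, Z. Koldovský, P. Tichavský, V. Zarzoso, Cramér–Rao bounds for complex-valued independent component extraction: determined and piecewise determined mixing models, arXiv:1907.08790.

[4] D.-T. Pham, J.-F. Cardoso, Blind separation of instantaneous mixtures of nonstationary sources, IEEE Transactions on Signal Processing 49 (9) (2001) 1837–1848.

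[5] Z. Koldovský, J. Málek, P. Tichavský, Y. Deville, S. Hosseini, Blind separation of piecewise stationary non-Gaussian sources, Signal Processing 89 (2009) 2570–2584.

[6] Z. Koldovský, V. Kautský, P. Tichavský, et al., Dynamic independent component/vector analysis: time-variant linear mixtures separable by time-invariant beamformers, arXiv:2007.11241.

[7] Z. Koldovský, V. Kautský, P. Tichavský, Double nonstationarity: blind extraction of independent nonstationary vector/component from nonstationary mixtures – algorithms, arXiv:2204.04992.

[8] Á.D. Martínez, O. Ortega-Moreno, Polarization problems and Coxeter systems, arXiv:2605.28744, 2026.

[9] D. Galicer, O. Ortega-Moreno, D. Pinasco, Strong polarization and entropy, arXiv:2606.02567, 2026.

[10] G. Ambrus, Isotropic decompositions via inverse eigenvectors, arXiv:2607.26048, 2026.

[11] F. Ouimet, D. Greaves, A proof of the strong Gaussian product inequality conjecture, arXiv:2609.20234, 2026.

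[12] P. Griffiths, J. Harris, Principles of Algebraic Geometry, Wiley, New York, 1978.

[13] R.A. Horn, C.R. Johnson, Matrix Analysis, second ed., Cambridge University Press, Cambridge, 2013.
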